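# A SHORT PROOF OF SUPERLINEAR CONVERGENCE OF A SEMISMOOTH NEWTON METHOD FOR DIRECTIONAL SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Herzog, Stadler, and Wachsmuth that a semismooth Newton method for directionally sparse optimal control converges locally superlinearly in $L^2$. As in the original theorem, the state equation is linear, the $L^2$-cost is positive, there are no control bounds, and a smoothing condition is imposed. Our smoothing condition is weaker than the original one. The proof rests on one inequality for two vectors in a Hilbert space, which bounds the linearization error by a quadratic term plus a term independent of the iterate. Integrating it gives an explicit error bound for every Newton step, without semismooth calculus or the theory of superposition operators.

**Key words.** directional sparsity, optimal control, semismooth Newton, superlinear convergence

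**AMS subject classifications.** 49M15, 49J52, 65K10

## 1. Introduction

Control costs that combine an $L^1$-norm in some coordinates with an $L^2$-norm in the others lead to optimal controls that vanish on entire stripes of the domain. Herzog, Stadler, and Wachsmuth [4] proposed such costs for the placement of actuators. Without control bounds, their problem reads

$$(\mathcal P)\qquad \text{Minimize}\quad J(u)=\frac12\|\mathcal Su-y_d\|_H^2+\frac\alpha2\|u\|_2^2+\beta\,\|u\|_{1,2}\quad\text{over } u\in L^2(\Omega),$$

where $\alpha,\beta>0$ and the norms are defined below. The optimal control $\bar u$ is the unique zero of

$$F(u):=u-\alpha^{-1}G(Pu),\qquad Pu:=\mathcal S^\star(y_d-\mathcal Su), \tag{1.1}$$

where $G$ is the stripewise shrinkage operator. The semismooth Newton method of [4, section 3] is

$$u_{k+1}=u_k-F'(u_k)^{-1}F(u_k),\qquad F'(u):=I+\alpha^{-1}G'(Pu)\,\mathcal S^\star\mathcal S. \tag{1.2}$$

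Formulas for $G$ and $G'$ are given in section 2. The main theorem of that paper, [4, Thm. 3.7], states that (1.2) converges locally superlinearly if $\mathcal S^\star\mathcal S:L^2(\Omega)\to L^{6,2}(\Omega)$ is bounded and $\mathcal S^\star y_d\in L^{6,2}(\Omega)$.

Two routes to this result are available. In [4], the linearization error of $G$ is split into four parts, using three sets that move with the iterate, and $F'(u)$ is inverted by a spectral argument. The second route, the simplest we know of, goes through general theory. One shows that shrinkage on a single stripe is Newton differentiable, lifts this property to function space, and applies a chain rule and the abstract convergence theorem [1]. Lifting theorems go back to Ulbrich [8]. Schiela [7] simplified them by means of a continuity lemma for superposition operators; see also [2, Chap. 14]. Pieper [6, Chap. 3] treats directional sparsity in such a framework, for a normal map formulation, and also bounds the inverse Newton operators.

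We replace pointwise Newton differentiability, the lifting theorem, and the chain rule by one inequality, Lemma 2.1. Its proof consists of splitting a vector into two orthogonal components. The convergence proof then takes a limit only in the measure of a nested family of sets that do not depend on the iterates. It uses $L^{4,2}$ in place of $L^{6,2}$, needs no condition on $\mathcal S^\star y_d$, and gives an explicit error bound. We also correct the bound on $F'(u)^{-1}$ stated in [4, Lem. 3.6].

Several ingredients come from earlier work. Setting aside a thin layer around the kink is an idea of Hintermüller, Ito, and Kunisch [5, Prop. 4.1] and of Ulbrich [8]. In finite dimensions, shrinkage is known to be strongly semismooth, so its remainder is quadratic near each fixed base point; see, e.g., [10]. We invert $F'(u)$ by the Woodbury formula [3], and the symmetric operator that arises is, up to scaling, the dual Newton operator used by D. Wachsmuth [9, Rem. 5.15]. Lemma 2.2 is known from [4] and is reproved for completeness. Our contribution is the additive estimate (2.2), valid for all pairs of vectors, and the direct proof that it allows.

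Section 2 contains this estimate and the characterization of $\bar u$. Section 3 contains the convergence theorem, followed by some remarks.

**Notation.** Let $\Omega\subset\mathbb R^n\times\mathbb R^{N-n}$, $1\le n<N$, be bounded and measurable, with cross sections $\Omega_2(x_1)=\{x_2:(x_1,x_2)\in\Omega\}$. Let $\Omega_1\subset\mathbb R^n$ be a bounded measurable set containing the projection of $\Omega$. Empty cross sections contribute nothing below. We write $\mu$ for the Lebesgue measure on $\Omega_1$, and $a_+=\max(0,a)$.

**Function spaces.** The norm of $L^2(\Omega)$ is $\|\cdot\|_2$. Following [4], we set

$$|u|_{x_1,2}:=\|u(x_1,\cdot)\|_{L^2(\Omega_2(x_1))},\qquad \|u\|_{s,2}:=\Big(\int_{\Omega_1}|u|_{x_1,2}^s\,\mathrm dx_1\Big)^{1/s},$$

and $L^{s,2}(\Omega)$ consists of the measurable functions with $\|u\|_{s,2}<\infty$. By Fubini's theorem, $\|u\|_{2,2}=\|u\|_2$.

**Standing assumptions.** $H$ is a real Hilbert space, $y_d\in H$, $\alpha,\beta>0$, and $\mathcal S:L^2(\Omega)\to H$ is bounded and linear with adjoint $\mathcal S^\star$. There is a constant $K$ such that

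$$\|\mathcal S^\star\mathcal Sv\|_{4,2}\le K\,\|v\|_2\qquad\text{for all }v\in L^2(\Omega). \tag{1.3}$$

Since $\mu(\Omega_1)<\infty$, we have $L^{6,2}(\Omega)\hookrightarrow L^{4,2}(\Omega)$. Hence the hypotheses of [4, Thm. 3.7] imply ours.

## 2. Analysis of the shrinkage map

### 2.1. The remainder on a single stripe

Let $X$ be a real Hilbert space with norm $|\cdot|$. For $q,v\in X$ define

$$\theta(q):=\frac{\beta}{\max(\beta,|q|)},\qquad g(q):=q-\theta(q)\,q,\qquad g'(q)v:=\begin{cases}0&\text{if }|q|\le\beta,\\ v-\theta(q)\,v^\perp&\text{if }|q|>\beta,\end{cases} \tag{2.1}$$

where $v^\perp:=v-|q|^{-2}\langle v,q\rangle q$ is the component of $v$ orthogonal to $q$. No differentiability is presupposed by the notation $g'$. Since $0<\theta\le1$ and $v\mapsto v^\perp$ is an orthogonal projection, $g'(q)$ is self-adjoint and $0\le g'(q)\le I$.

**LEMMA 2.1.** *For all $p,q\in X$ and $0<\varepsilon\le\beta$,*

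$$|g(q)-g(p)-g'(q)(q-p)|\le\frac3\varepsilon\,|q-p|^2+\varepsilon\,\chi_\varepsilon(p), \tag{2.2}$$

*where $\chi_\varepsilon(p)=1$ if $0<\big||p|-\beta\big|<\varepsilon$, and $\chi_\varepsilon(p)=0$ otherwise.*

*Proof.* Put $h=q-p$ and $r=g(q)-g(p)-g'(q)h$. We first show that

$$|r|\le\frac{3}{2\beta}|h|^2+c,\qquad\text{where}\quad c:=\begin{cases}(|p|-\beta)_+&\text{if }|q|\le\beta,\\ (\beta-|p|)_+&\text{if }|q|>\beta.\end{cases} \tag{2.3}$$

If $|q|\le\beta$, then $|r|=|g(p)|=c$. If $|q|>\beta$, let $e=q/|q|$. From $\theta(q)q=\beta e$ and $h^\perp=-p^\perp$ we get

$$r=\theta(p)\,p-\beta e-\theta(q)\,p^\perp=\big(\theta(p)-\theta(q)\big)\,p^\perp-\big(\beta-\theta(p)\langle p,e\rangle\big)\,e .$$

The first term has norm at most $|h|^2/\beta$, because $\theta$ has Lipschitz constant $1/\beta$ and $|p^\perp|\le|h|$. For the second term, $\theta(p)|p|=\min(\beta,|p|)=\beta-c$ gives

$$0\le\beta-\theta(p)\langle p,e\rangle=c+\theta(p)\,\frac{|p||q|-\langle p,q\rangle}{|q|}\le c+\frac{|h|^2}{2\beta},$$

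where the last step uses $2|p||q|\le|p|^2+|q|^2$. This proves (2.3).

In both cases $c\le|h|$ by the triangle inequality. If $c\ge\varepsilon$, then $c\le c^2/\varepsilon\le|h|^2/\varepsilon$. If $0<c<\varepsilon$, then $\chi_\varepsilon(p)=1$. Thus we always have $c\le|h|^2/\varepsilon+\varepsilon\chi_\varepsilon(p)$, and (2.2) follows from (2.3) and $\varepsilon\le\beta$. ∎

### 2.2. Unique solvability of the optimality system

For $p,v\in L^2(\Omega)$, define $G(p)$ and $G'(p)v$ by applying (2.1) on almost every stripe, with $X=L^2(\Omega_2(x_1))$. Explicitly,

$$G(p)=\Big(1-\frac{\beta}{|p|_{\cdot,2}}\Big)p,\qquad G'(p)v=\Big(1-\frac{\beta}{|p|_{\cdot,2}}\Big)v+\frac{\beta\,\langle v,p\rangle_{\cdot,2}}{|p|_{\cdot,2}^3}\,p$$

on stripes with $|p|_{\cdot,2}>\beta$, and both functions vanish on the other stripes. Here $\langle\cdot,\cdot\rangle_{x_1,2}$ is the scalar product on the stripe. These are the operators of [4, Lem. 3.2]. Both functions are measurable by Fubini's theorem. Integrating over $\Omega_1$ shows that $G(p)\in L^2(\Omega)$ and that $G'(p)$ is self-adjoint on $L^2(\Omega)$ with

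$$0\le G'(p)\le I. \tag{2.4}$$

**LEMMA 2.2.** *The map $F$ has exactly one zero $\bar u\in L^2(\Omega)$, and $\bar u$ is the unique solution of $(\mathcal P)$.*

*Proof.* The functional $J$ is continuous, coercive, and strictly convex, so it has exactly one minimizer. Fix $u\in L^2(\Omega)$, set $p=Pu$, and consider the convex functional

$$\ell(v):=\int_{\Omega_1}\Big(\frac\alpha2|v|_{x_1,2}^2+\beta|v|_{x_1,2}-\langle p,v\rangle_{x_1,2}\Big)\,\mathrm dx_1 .$$

Then $J(v)-J(u)=\ell(v)-\ell(u)+\frac12\|\mathcal S(v-u)\|_H^2$. Hence $u$ minimizes $J$ if it minimizes $\ell$. The converse follows by inserting $u+\tau(v-u)$ for $v$, using convexity, dividing by $\tau$, and letting $\tau\downarrow0$.

On a fixed stripe, the integrand is at least $\frac\alpha2|v|^2+(\beta-|p|)|v|$, with equality exactly when $\langle p,v\rangle=|p||v|$. This lower bound is minimal exactly for $|v|=(|p|-\beta)_+/\alpha$. The integrand therefore has the unique minimizer $g(p)/\alpha$. Thus $u$ minimizes $\ell$ if and only if $u=G(p)/\alpha$, that is, $F(u)=0$. ∎

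## 3. Semismooth Newton method: Convergence without control bounds

We first show that the iteration (1.2) is defined for every starting point.

**LEMMA 3.1.** *For every $u\in L^2(\Omega)$, the operator $F'(u)$ has a bounded inverse, and $\|F'(u)^{-1}\|\le1+\|\mathcal S\|^2/\alpha$.*

*Proof.* Let $A=G'(Pu)$ and $T=\alpha I+\mathcal SA\mathcal S^\star$. By (2.4), $T$ is self-adjoint on $H$ with $T\ge\alpha I$, so it is invertible with $\|T^{-1}\|\le1/\alpha$. The identities $F'(u)A\mathcal S^\star=\alpha^{-1}A\mathcal S^\star T$ and $\mathcal SF'(u)=\alpha^{-1}T\mathcal S$ show that

$$I-A\mathcal S^\star T^{-1}\mathcal S$$

is a right and a left inverse of $F'(u)$. The bound follows from $\|A\|\le1$. ∎

We write $u^+:=u-F'(u)^{-1}F(u)$ and $\bar p:=P\bar u$, and we set

$$C:=\frac{\alpha+\|\mathcal S\|^2}{\alpha^2},\qquad \omega(\varepsilon):=\mu\Big(\big\{x_1\in\Omega_1:\ 0<\big||\bar p|_{x_1,2}-\beta\big|<\varepsilon\big\}\Big)^{1/2}.$$

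These sets have finite measure and decrease to the empty set as $\varepsilon\downarrow0$. Therefore $\omega(\varepsilon)\to0$. This remains true if $|\bar p|_{\cdot,2}=\beta$ on a set of positive measure, so no strict complementarity is needed.

**THEOREM 3.2.** *Under the standing assumptions, all $u\in L^2(\Omega)$ and $0<\varepsilon\le\beta$ satisfy*

$$\|u^+-\bar u\|_2\le C\Big(\frac{3K^2}{\varepsilon}\,\|u-\bar u\|_2^2+\varepsilon\,\omega(\varepsilon)\Big). \tag{3.1}$$

*Moreover, the method (1.2) converges locally superlinearly to the unique zero $\bar u$ of $F$. That is, there is $\rho>0$ such that $\|u_0-\bar u\|_2\le\rho$ implies $u_k\to\bar u$ and $\|u_{k+1}-\bar u\|_2\le\eta_k\|u_k-\bar u\|_2$ with $\eta_k\to0$.*

*Proof.* Let $h=Pu-\bar p=-\mathcal S^\star\mathcal S(u-\bar u)$ and $R=G(\bar p+h)-G(\bar p)-G'(\bar p+h)h$. Since $F(\bar u)=0$, the definitions (1.1) and (1.2) give

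$$F'(u)(u^+-\bar u)=F'(u)(u-\bar u)-F(u)+F(\bar u)=\alpha^{-1}R .$$

We apply Lemma 2.1 on each stripe and take the norm in $L^2(\Omega_1)$ to obtain

$$\|R\|_2\le\frac3\varepsilon\,\|h\|_{4,2}^2+\varepsilon\,\omega(\varepsilon). \tag{3.2}$$

Together with (1.3) and Lemma 3.1, this proves (3.1).

Now fix $\lambda>0$. If $t:=\|u-\bar u\|_2\in(0,\beta/\lambda]$, then (3.1) with $\varepsilon=\lambda t$ yields

$$\eta(u):=\frac{\|u^+-\bar u\|_2}{\|u-\bar u\|_2}\le C\Big(\frac{3K^2}{\lambda}+\lambda\,\omega(\lambda t)\Big). \tag{3.3}$$

Thus $\limsup_{u\to\bar u}\eta(u)\le3CK^2/\lambda$. Since $\lambda$ is arbitrary, $\eta(u)\to0$ as $u\to\bar u$. Note that $\bar u^+=\bar u$, set $\eta(\bar u):=0$, and choose $\rho>0$ such that $\eta\le1/2$ on the closed ball of radius $\rho$ around $\bar u$. For iterates starting in this ball, the error is at least halved in every step. Hence $u_k\to\bar u$ and $\eta_k:=\eta(u_k)\to0$. ∎

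This completes the proof of [4, Thm. 3.7]. The following remarks are not needed for it.

*On the form of the estimate.* The approach through superposition operators bounds the remainder by a product $\sigma(x_1,h(x_1,\cdot))\,|h|_{x_1,2}$. The factor $\sigma$ depends on the increment, is discontinuous in it, and need not tend to zero uniformly in $x_1$. Showing that it is small in a Lebesgue norm is the task of the continuity lemma, which is usually proved with almost everywhere convergent subsequences and dominated convergence. In (2.2), the kink contributes a summand that does not contain $h$, and so the triangle inequality suffices.

*Orders of convergence.* If $\omega(\varepsilon)=0$ for some $\varepsilon\in(0,\beta]$, then (3.1) gives local quadratic convergence. If $\omega(\varepsilon)^2=O(\varepsilon^\gamma)$ for some $\gamma>0$, then the choice $\varepsilon=\|u-\bar u\|_2^{4/(4+\gamma)}$ gives

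$$\|u^+-\bar u\|_2=O\big(\|u-\bar u\|_2^{\,1+\gamma/(4+\gamma)}\big)\qquad\text{as }u\to\bar u.$$

Measure conditions of this kind were used to obtain orders of convergence in [8].

*Weaker smoothing.* Like the general theory, our argument works with any exponent above $2$. Suppose that (1.3) holds only with $\|\cdot\|_{s,2}$ for some $s\in(2,4)$. The map $q\mapsto\theta(q)q$ is the projection onto a closed ball and hence nonexpansive. In the notation of Lemma 2.1, it follows that

$$|r|=|\theta(p)p-\theta(q)q+(I-g'(q))h|\le2|h|.$$

Combining this with (2.2) gives

$$|r|\le3|h|\min(1,|h|/\varepsilon)+\varepsilon\chi_\varepsilon(p)\le3\,\varepsilon^{1-s/2}|h|^{s/2}+\varepsilon\chi_\varepsilon(p).$$

Then (3.3) holds with $3K^{s/2}\lambda^{1-s/2}$ in place of $3K^2/\lambda$, and local superlinear convergence follows as before.

*On the bound in Lemma 3.1.* In [4, Lem. 3.6], the bound $\|F'(u)^{-1}\|\le1$ is inferred from the inclusion of the spectrum of $F'(u)$ in $[1,\infty)$. The operator $F'(u)$ need not be normal, and this bound can fail.

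To see this, let $\Omega=(0,2)\times(0,1)$, and write $(a,b)$ for the function equal to $a$ for $x_1<1$ and to $b$ for $x_1>1$. Take $H=\mathbb R$, $\mathcal Sv=\langle w,v\rangle$ with $w=(2,1)$, $y_d=\alpha=1$, and $\beta=3/2$. The smoothing assumptions of [4] hold because $w$ is bounded. We have $P0=w$ and $G'(w)w=(2,0)$, so that

$$F'(0)v=v+\langle w,v\rangle\,(2,0).$$

In particular $F'(0)(-2,5)=(0,5)$, whence $\|F'(0)^{-1}\|\ge\sqrt{29}/5>1$. The convergence theorem is unaffected, since any uniform bound suffices.

## 4. Conclusion and discussion

For $\alpha>0$, without control bounds, and under the smoothing condition (1.3), local superlinear convergence of (1.2) follows from the two-vector inequality (2.2) and an explicit inverse of the Newton operator. The resulting estimate (3.1) is the classical quadratic bound for Newton's method plus one term, which measures the stripes where the optimal adjoint state is close to the threshold but not on it. We do not claim that the constants or orders are optimal. Pointwise control bounds change the map $g$ and are not covered here, just as they are not covered by [4, Thm. 3.7].

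## REFERENCES

[1] X. Chen, Z. Nashed, and L. Qi, *Smoothing methods and semismooth methods for nondifferentiable operator equations*, SIAM J. Numer. Anal., 38 (2000), pp. 1200–1216.

[2] C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, arXiv:2001.00216, 2020.

[3] W. W. Hager, *Updating the inverse of a matrix*, SIAM Rev., 31 (1989), pp. 221–239.

[4] R. Herzog, G. Stadler, and G. Wachsmuth, *Directional sparsity in optimal control of partial differential equations*, SIAM J. Control Optim., 50 (2012), pp. 943–963.

[5] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2002), pp. 865–888.

[6] K. Pieper, *Finite Element Discretization and Efficient Numerical Solution of Elliptic and Parabolic Sparse Control Problems*, Ph.D. thesis, Technische Universität München, 2015.

[7] A. Schiela, *A simplified approach to semismooth Newton methods in function space*, SIAM J. Optim., 19 (2008), pp. 1417–1432.

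[8] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2002), pp. 805–841.

[9] D. Wachsmuth, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, J. Nonsmooth Anal. Optim., 6 (2026), 15574; arXiv:2503.21612.

[10] Y. Zhang, N. Zhang, D. Sun, and K.-C. Toh, *An efficient Hessian based algorithm for solving large-scale sparse group Lasso problems*, Math. Program., 179 (2020), pp. 223–263.
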